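# Fair Classification with Adversarial Perturbations: Optimal Guarantees and Exact Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inspects a training set and rewrites the protected attributes of an $\eta$-fraction of it. For a fairness threshold $\tau$, Celis, Mehrotra, and Vishnoi showed that one can still learn with excess error $2\eta$ and constraint violation $8\eta\tau/(\lambda-2\eta)$. They assume that the optimal fair classifier places mass at least $\lambda$ on a relevant event in every group.

We improve this theorem in two ways. In the same setting, we lower the violation to $4\eta\tau/(\lambda+2\eta)$ and prove that both this bound and the excess error $2\eta$ are asymptotically optimal, including their constants. For statistical rate, we then show that randomized predictions remove both the assumption and the violation. With $p$ groups of arbitrary sizes and any $\tau<1$, we learn a classifier that meets the constraint exactly on the true distribution and has excess error essentially at most $(4+p/(1-\tau))\eta$. We prove matching lower bounds for thresholds $\tau\ge 3/4$.

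## 1 Introduction

Group fairness constraints depend on protected attributes, which may be imputed, misreported, or tampered with. A classifier that meets a constraint on the recorded groups can then violate it on the true ones.

**Perturbation model.** Celis, Mehrotra, and Vishnoi [CMV21] formalized the worst case as the $\eta$-Hamming model, in which an all-knowing adversary changes the protected attributes of any $\eta$-fraction of the samples. The learner competes with $f^\star$, the most accurate classifier in a class $\mathcal F$ whose fairness value is at least $\tau$.

Their main theorem gives excess error $2\eta$ and fairness violation $8\eta\tau/(\lambda-2\eta)$, under an assumption on $f^\star$ with parameter $\lambda$ (Assumption 1 below). The fairness bound is vacuous once $\eta\ge\lambda/10$. Their lower bounds are $\eta$ for the error and roughly $\eta/(10\lambda)$ for the violation. They also show that, without Assumption 1, a learner with outputs in $\mathcal F$ can be forced into a constant loss of accuracy or fairness, however small $\eta>0$ is.

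**Our contributions.** The table summarizes our guarantees, omitting sampling terms that can be made arbitrarily small.

| Result | Metric | Output | Assumption 1 | Excess error | Violation |
|---|---|---|---|---|---|
| [CMV21] | linear-fractional | in $\mathcal F$ | needed | $2\eta$ | $\frac{8\eta\tau}{\lambda-2\eta}$ |
| Theorem 4.2 | linear-fractional | in $\mathcal F$ | needed | $2\eta$ | $\frac{4\eta\tau}{\lambda+2\eta}$ |
| Theorem 4.4 | statistical rate | randomized | needed | $4\eta$ | $\frac{2\eta\tau}{\lambda}$ |
| Theorem 4.4, $\tau<1$ | statistical rate | randomized | **not needed** | $(4+\frac{p}{1-\tau})\eta$ | $\mathbf 0$ |
| Theorem 4.4, any $\nu>0$ | statistical rate | randomized | **not needed** | $(4+\frac{p}{1-\tau+\nu})\eta$ | $\nu$ |

Theorem 4.2 strengthens the main theorem of [CMV21] under the same hypotheses. It is nontrivial for all $\eta<\lambda/2$, and this range cannot be extended. Its violation is optimal up to an additive $12\eta$ (Theorem 4.5), and its excess error up to an additive $8\eta^2$ (Theorem 4.6). This closes both constant-factor gaps in [CMV21].

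Theorem 4.4 passes the barrier that Theorem 4.5 sets for deterministic classifiers. For instance, with two groups, the 80% rule can be met exactly at an excess error of $13.1\eta$, however small the minority group is. We show that the dependence on $p$, $\eta$, and $1-\tau+\nu$ is optimal, and we identify the leading constant for exact fairness with many groups (Theorem 4.7).

Section 6 gives exact fairness for true- and false-positive rates, and removes the randomization when the features have no heavy points. It also shows that exact fairness is impossible for false-discovery rate.

**Techniques.** For each classifier and group, we compute an interval that contains the true performance whatever the adversary did. We then require all these intervals to lie in a common window $[\sigma U,U]$, where $\sigma$ is the fairness value to be guaranteed. Every feasible classifier is therefore fair, and it remains to exhibit a feasible classifier that is nearly as accurate as $f^\star$.

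Under Assumption 1, the intervals of $f^\star$ are short, and $f^\star$ itself is feasible. Without it, a group of mass $b$ has an interval of length about $\eta/b$. Randomly flipping predictions in that group moves and contracts the interval. The required flips become more frequent as the group shrinks, but they affect fewer people. The two effects cancel, so the cost per group is $O(\eta/(1-\sigma))$ regardless of $b$.

## 2 Related Work

The closest work is [CMV21], whose model and benchmark we adopt. That paper also has a refined program that uses additional group-wise estimates; its stated violation is at least $4\eta\tau/(\lambda-2\eta)$. Assumption 1 originates in [CHKV21]. Linear-fractional metrics, and the replacement of a ratio constraint by a window, come from [CHKV19].

Konstantinov and Lampert [KoL22] prove order-optimal bounds for proper learners under malicious noise. Their unavoidable unfairness grows as the smaller group shrinks.

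Blum, Okoroafor, Saha, and Stangl [BOSS24] introduced the idea of bypassing such lower bounds by group-wise randomization. We use the same family of post-processings, which goes back to [HPS16]. They obtain an accuracy loss linear in the noise rate for demographic parity, but their definition requires fairness on the *corrupted* distribution. Agarwal, Deshpande, Rajaraman, and Sundaram [ADRS25] show that the accuracy of the randomized fair Bayes-optimal classifier is stable under corruption. Our requirement is fairness on the *true* distribution, which the learner cannot identify.

Enforcing fairness on all plausible distributions is the distributionally robust approach of Wang et al. [WGN+20]. It is shown in [CMV21] that this approach can lose almost half of the accuracy when it enforces exact parity. Our programs are of the robust type, and we show that with a suitable threshold and post-processing they have optimal accuracy.

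Without fairness constraints, the optimal error of deterministic classifiers under nasty noise is $2\eta$ [BEK02]. Blanc [Bla26] recently achieved $3\eta/2$ with randomized classifiers when the clean data is realizable. Theorem 4.6 shows that no such constant-factor gain is possible for non-realizable data, even if only protected attributes are perturbed. Our lower bounds use the method of induced distributions [KL93].

## 3 Model

Let $\mathcal D$ be a distribution of $(X,Y,Z)\in\mathcal X\times\{0,1\}\times[p]$ with $p\ge2$. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X\times[p]}$ have VC dimension $d$ and satisfy the usual measurability conditions. A *randomized classifier* $h\colon\mathcal X\times[p]\to[0,1]$ predicts $1$ with probability $h(x,z)$. Probabilities involving $h$ include this coin, so $\mathrm{Err}_{\mathcal D}(h)=\mathbb E|h(X,Z)-Y|$.

**Definition 3.1 (Linear-fractional metrics [CHKV19]).** Let $\mathcal E,\mathcal E'$ be events determined by the prediction and the label. Set
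$$a_\ell(h)=\Pr[\mathcal E,\mathcal E',Z=\ell],\qquad b_\ell(h)=\Pr[\mathcal E',Z=\ell],\qquad q_\ell(h)=\frac{a_\ell(h)}{b_\ell(h)}.$$
The fairness value is $\Omega_{\mathcal D}(h)=\min_\ell q_\ell(h)/\max_\ell q_\ell(h)$, taken to be $0$ when undefined.

For *statistical rate*, $\mathcal E$ is a positive prediction and $\mathcal E'$ is the sure event. Taking $\mathcal E'=\{Y=1\}$ or $\{Y=0\}$ instead gives the *true-positive* or *false-positive rate*. For *false-discovery rate*, $\mathcal E=\{Y=0\}$ and $\mathcal E'$ is a positive prediction.

Given $\tau\in(0,1]$, let $f^\star$ minimize $\mathrm{Err}_{\mathcal D}$ over $\{f\in\mathcal F:\Omega_{\mathcal D}(f)\ge\tau\}$. We consider distributions for which $f^\star$ exists. Write $a^\star_\ell,b^\star_\ell,q^\star_\ell$ for its statistics, and $q_{\max}=\max_\ell q_\ell^\star>0$.

**Assumption 1.** $a_\ell^\star\ge\lambda$ for every $\ell\in[p]$.

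Taking $\lambda=0$ means that nothing is assumed.

**$\eta$-Hamming model.** The adversary knows $\mathcal D$ and the learner, sees $N$ independent samples from $\mathcal D$, and changes $Z$ in at most $\eta N$ of them. The learner receives $\eta$ and the perturbed samples. Their empirical distribution is $\widehat D$, and $\hat a_\ell,\hat b_\ell$ denote statistics under $\widehat D$. Our upper bounds also hold under *nasty noise*, where the chosen samples are replaced arbitrarily. Our lower bounds change only $Z$.

**Definition 3.2 ($(\varepsilon,\nu)$-learning).** A learner $(\varepsilon,\nu)$-learns $\mathcal F$ if the following holds for every $\delta>0$, every $\mathcal D$ satisfying Assumption 1, and every adversary. Given sufficiently many samples, with probability at least $1-\delta$ it outputs $h$ with
$$\mathrm{Err}_{\mathcal D}(h)-\mathrm{Err}_{\mathcal D}(f^\star)\le\varepsilon\qquad\text{and}\qquad\Omega_{\mathcal D}(h)\ge\tau-\nu.$$

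Throughout, $\sigma:=\tau-\nu$ and $t:=\eta+\Delta$, where $\Delta\in(0,1)$ is a sampling tolerance. The letter $C$ denotes a sufficiently large absolute constant.

## 4 Theoretical Results

### 4.1 An Optimization Framework with Provable Guarantees

For $f\in\mathcal F$ and $\ell\in[p]$, define the interval of plausible performances
$$I_\ell(f):=\{u\in[0,1]:|\hat a_\ell(f)-u\,\hat b_\ell(f)|\le t\}.$$

**Definition 4.1 (Interval program).**
$$\min_{f\in\mathcal F,\ U>0}\ \mathrm{Err}_{\widehat D}(f)\quad\text{s.t.}\quad I_\ell(f)\subseteq[\sigma U,U]\ \text{ for all }\ell\in[p].\tag{P1}$$

Explicitly, the constraints are $\hat a_\ell-t\ge\sigma U\hat b_\ell$ and, if $U<1$, $\hat a_\ell+t\le U\hat b_\ell$. For this program and the next, a *solution* is any feasible point whose objective is within $\Delta$ of the infimum.

**Theorem 4.2 (Main result for deterministic classifiers).** Fix any linear-fractional metric. Suppose Assumption 1 holds and $\eta<\lambda/2$. Let
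$$\varepsilon>2\eta,\qquad \tau>\nu>\nu_0:=\frac{4\eta\tau}{\lambda+2\eta},\qquad \Delta=\min\Big\{\frac{\varepsilon-2\eta}{2},\frac{\lambda(\nu-\nu_0)}4\Big\}.$$
If $N\ge C(d+\log(p/\delta))/\Delta^2$, then with probability at least $1-\delta$, (P1) is feasible and every solution $f$ satisfies
$$\mathrm{Err}_{\mathcal D}(f)-\mathrm{Err}_{\mathcal D}(f^\star)\le\varepsilon\qquad\text{and}\qquad\Omega_{\mathcal D}(f)\ge\tau-\nu.$$

At $\eta=\lambda/10$, where the earlier bound becomes vacuous, this still gives fairness arbitrarily close to $2\tau/3$. The proof also shows that feasible classifiers are fair even when Assumption 1 fails. It extends to several metrics and protected attributes by using one window for each and taking a union bound.

We next allow randomized predictions.

**Definition 4.3 (Randomized interval program).** Let the metric be statistical, true-positive, or false-positive rate. The variables are $f\in\mathcal F$, $U>0$, and $\theta_\ell,\beta_\ell\ge0$ with $\theta_\ell+\beta_\ell\le1$. They define $h(x,z)=\theta_zf(x,z)+\beta_z$. The program is
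$$\min\ \mathrm{Err}_{\widehat D}(h)\quad\text{s.t.}\quad\theta_\ell I_\ell(f)+\beta_\ell\subseteq[\sigma U,U]\ \text{ for all }\ell\in[p].\tag{P2}$$

This program is always feasible, since the constant classifier $1$ satisfies it. To state its guarantee, let
$$\kappa(\sigma):=\begin{cases}1&\text{if }0<\sigma\le1/5,\\[2pt] \dfrac{(1+3\sigma)^2}{16\sigma(1-\sigma)}&\text{if }1/5<\sigma<1.\end{cases}$$
One checks that $1\le\kappa(\sigma)\le1/(1-\sigma)$.

**Theorem 4.4 (Main result for randomized classifiers).** Let the metric be statistical rate, let $\nu\ge0$, and suppose $0<\sigma<1$. Let $\mathcal D$ be arbitrary, and set
$$c_\ell:=\begin{cases}0&\text{if }\nu a_\ell^\star\ge2\tau t,\\ 1&\text{if }\nu a_\ell^\star<2\tau t\text{ and }(1-\sigma)a^\star_\ell\ge3t,\\ \kappa(\sigma)&\text{otherwise.}\end{cases}$$
If $N\ge C(d+p+\log(1/\delta))/\Delta^2$, then with probability at least $1-\delta$, every solution $h$ of (P2) satisfies
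$$\Omega_{\mathcal D}(h)\ge\tau-\nu\qquad\text{and}\qquad\mathrm{Err}_{\mathcal D}(h)-\mathrm{Err}_{\mathcal D}(f^\star)\le\Big(4+\sum_{\ell}c_\ell\Big)t\le\Big(4+\frac p{1-\tau+\nu}\Big)t.$$

The learner does not need to know $\lambda$ or the $c_\ell$. For $\tau<1$, taking $\nu=0$ gives exact fairness. If Assumption 1 holds and $\nu\ge2\tau t/\lambda$, then every $c_\ell$ vanishes. If it fails in a few groups, only those groups add to the error.

### 4.2 Impossibility Results

In this subsection the metric is statistical rate. Let $\mathcal F_0=\{f_0,f_1\}$ be the class on $\mathcal X=\{0,1\}$ with $f_0(x,z)=x$ and $f_1\equiv1$.

**Theorem 4.5 (The fairness guarantee of Theorem 4.2 is asymptotically optimal).** Let $p=2$, $\eta>0$, and $0<\lambda\le\tau/8$. Suppose a learner $(\varepsilon,\nu)$-learns $\mathcal F_0$, either with outputs in $\mathcal F_0$ and $\varepsilon<1-2\lambda$, or with arbitrary deterministic outputs and $\varepsilon<\lambda$. Then
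$$\tau-\nu\le(\tau+12\eta)\,\frac{\max\{\lambda-2\eta,0\}}{\lambda+2\eta}.$$

Hence $\nu\ge\nu_0-12\eta$ when $\eta<\lambda/2$, and no positive fairness value can be guaranteed when $\eta\ge\lambda/2$. Letting $\lambda\to0$ with $\eta/\lambda$ fixed shows that $\nu_0$ is the best possible function of $\eta/\lambda$ and $\tau$.

**Theorem 4.6 (The accuracy guarantee of Theorem 4.2 is asymptotically optimal).** Let $\lambda\le1/(4p)$, and let $n\ge2$ satisfy $4\eta(n-1)\le1$. Suppose $\mathcal F$ shatters $T\times[p]$ for a set $T$ of $2n$ points. Then any $(\varepsilon,\nu)$-learner for $\mathcal F$, even one with arbitrary randomized outputs, has $\varepsilon\ge2\eta(1-1/n)$.

For $\eta\le1/4$, choosing $n=\lfloor1/(4\eta)\rfloor+1$ gives $\varepsilon\ge2\eta-8\eta^2$.

**Theorem 4.7 (Each cost in Theorem 4.4 is necessary).** Let $3/4\le\sigma<1$ and $0\le\lambda\le1/(10p)$. Suppose a learner with arbitrary randomized outputs $(\varepsilon,\nu)$-learns $\mathcal F_0$.

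- **(a)** If $(1-\sigma)\lambda\le\eta/15$, then $\varepsilon\ge\min\big\{\frac1{16},\frac{(p-1)\eta}{24(1-\sigma)}\big\}$.
- **(b)** If $\eta\le\lambda$ and $\nu\lambda\le\eta/12$, then $\varepsilon\ge(p-1)\eta/12$.
- **(c)** If $\lambda=\nu=0$, then $\varepsilon\ge((p-2)\kappa(\tau)-o(1))\eta$ as $\eta\to0$ with $p\ge3$ and $\tau$ fixed.

Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which every class of finite VC dimension is $(\varepsilon,\nu)$-learnable with randomized outputs. Theorems 4.4, 4.6, and 4.7 together give the following.

**Corollary 4.8.** For $3/4\le\sigma<1$ and $0\le\lambda\le1/(10p)$,
$$\varepsilon^*=\begin{cases}\Theta(\eta)&\text{if }\nu\lambda>2\eta,\\ \Theta(p\eta)&\text{if }\nu\lambda\le\eta/12\text{ and }(1-\sigma)\lambda>3\eta,\\ \Theta\big(\min\{1,\frac{p\eta}{1-\sigma}\}\big)&\text{if }(1-\sigma)\lambda\le\eta/15.\end{cases}$$
For $\lambda=\nu=0$ and $\eta\to0$, we have $(p-2)\kappa(\tau)-o(1)\le\varepsilon^*/\eta\le p\,\kappa(\tau)+4$.

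The three regimes cover all $\lambda\le 1/(10p)$ outside constant-factor ranges around the two thresholds.

### 4.3 Proof Overview

The upper bounds rest on the statistic $\hat a_\ell-u\hat b_\ell$. Each sample contributes $1-u$, $-u$, or $0$ to it. These values lie in an interval of length one, so the adversary moves the statistic by at most $\eta$. Treating numerator and denominator together in this way avoids the loss in [CMV21], where they are bounded separately.

For Theorem 4.4, one $2t$ term comes from comparing true and empirical errors. Another comes from undoing the shifts that the adversary actually caused, which share one budget across all groups. The terms $c_\ell t$ pay for the shifts that it could have caused, against which every group needs separate protection.

Each lower bound constructs several distributions that the adversary can make indistinguishable, and shows that no classifier is good for all of them.

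## 5 Proofs

### 5.1 Preliminaries: Generalization Bound

We use the uniform convergence theorem [SB14, Theorem 6.8]. For a family of events of VC dimension at most $d$, a sample of size $O((d+\log(1/\delta))/\Delta^2)$ estimates all their probabilities within $\Delta$, with probability at least $1-\delta$.

**Lemma 5.1.** If $N\ge C(d+\log(p/\delta))/\Delta^2$, then with probability at least $1-\delta$ the following hold for all $f\in\mathcal F$, $\ell\in[p]$, and $u\in[0,1]$:
$$|\mathrm{Err}_{\widehat D}(f)-\mathrm{Err}_{\mathcal D}(f)|\le\eta+\Delta/2,\tag{1}$$
$$\big|(\hat a_\ell(f)-u\hat b_\ell(f))-(a_\ell(f)-ub_\ell(f))\big|\le t,\qquad|\hat b_\ell(f)-b_\ell(f)|\le t.\tag{2}$$
If $N\ge C(d+p+\log(1/\delta))/\Delta^2$, we may also require that (1) holds for every $h$ of the form in Definition 4.3, and that
$$\sum_\ell\big|\hat a_\ell(f^\star)-q_\ell^\star\,\hat b_\ell(f^\star)\big|\le2t.\tag{3}$$

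*Proof.* Consider the events $\{f\ne Y\}$, $A_\ell=\mathcal E\cap\mathcal E'\cap\{Z=\ell\}$, and $B_\ell=(\mathcal E'\setminus\mathcal E)\cap\{Z=\ell\}$. As $f$ varies, each gives a family of VC dimension at most $d$, because membership of a fixed point $(x,y,z)$ depends only on $f(x,z)$. By a union bound over these $2p+1$ families, the clean sample estimates all their probabilities within $\Delta/2$.

The quantities in (1) and (2) are averages of
$$\mathbf 1_{f\ne Y},\qquad (1-u)\mathbf 1_{A_\ell}-u\mathbf 1_{B_\ell},\qquad \mathbf 1_{A_\ell}+\mathbf 1_{B_\ell}.$$
Each of these functions takes values in an interval of length one. Replacing $\eta N$ samples therefore changes its average by at most $\eta$. This proves (1) and (2).

Every $h$ in Definition 4.3 is a convex combination of classifiers that, on each group, equal $f$, $0$, or $1$. These form $3^p$ classes of VC dimension at most $d$. Since error is affine in $h$, a union bound extends (1).

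For $\varsigma\in\{\pm1\}^p$, the function $\varsigma_Z(\mathbf 1_{\mathcal E}-q_Z^\star)\mathbf 1_{\mathcal E'}$, evaluated for $f^\star$, has mean zero and takes values in $[-1,1]$. By Hoeffding's inequality and a union bound, all $2^p$ clean averages are at most $2\Delta$. The adversary adds at most $2\eta$. Maximizing over $\varsigma$ gives (3). ∎

In the upper-bound proofs, we condition on the event of Lemma 5.1.

**Lemma 5.2 (Feasible classifiers are fair).** If $b_\ell(f)>0$, then
$$q_\ell(f)\in I_\ell(f)\subseteq\Big[q_\ell(f)-\frac{2t}{b_\ell(f)},\ q_\ell(f)+\frac{2t}{b_\ell(f)}\Big].\tag{4}$$
Every classifier feasible for (P1) or (P2) has fairness value at least $\sigma$ under $\mathcal D$.

*Proof.* Taking $u=q_\ell(f)$ in (2) gives the membership. If $u\in I_\ell(f)$, then (2) gives $|a_\ell(f)-ub_\ell(f)|\le2t$, which is the inclusion.

If $b_\ell(f)=0$, then (2) gives $I_\ell(f)=[0,1]$, so $f$ is infeasible for (P1). Hence a feasible $f$ has all its $q_\ell(f)$ defined and in $[\sigma U,U]$.

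For the metrics of (P2), $b_\ell=b_\ell^\star>0$ does not depend on the classifier, and $q_\ell(h)=\theta_\ell q_\ell(f)+\beta_\ell\in[\sigma U,U]$. ∎

### 5.2 Proof of Theorem 4.2

Fairness follows from Lemma 5.2. We show that $f^\star$ is feasible. By the choice of $\Delta$,
$$\frac{4t\tau}{\lambda+2t}\le\nu_0+\frac{4\Delta}\lambda\le\nu,\qquad\text{so}\qquad0<\sigma\le\tau\,\frac{\lambda-2t}{\lambda+2t}.$$
Assumption 1 gives $2t/b_\ell^\star=2tq_\ell^\star/a_\ell^\star\le(2t/\lambda)q^\star_\ell$. Also, $q_\ell^\star\in[\tau q_{\max},q_{\max}]$. With $U=(1+2t/\lambda)q_{\max}$, (4) yields
$$I_\ell(f^\star)\subseteq\big[(1-2t/\lambda)\tau q_{\max},\ U\big]\subseteq[\sigma U,U].$$
Thus $f^\star$ is feasible, and every solution $f$ has $\mathrm{Err}_{\widehat D}(f)\le\mathrm{Err}_{\widehat D}(f^\star)+\Delta$. Two applications of (1) bound the excess error by $2\eta+2\Delta\le\varepsilon$. ∎

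### 5.3 Proof of Theorem 4.4

#### Step 1: Repairing one group

Suppose a deterministic classifier $f$ accepts a fraction $\hat q$ of a group. The average of $|\theta f+\beta-f|$ over that group is
$$\mathrm{cost}(\theta,\beta):=(1-\theta-\beta)\hat q+\beta(1-\hat q).$$

**Lemma 5.3.** Let $0<\sigma<1$ and $0<L=\sigma U\le1$. Let $\hat q\in[0,1]$, $q\in[L,U]$, and $e>0$. There are $\theta,\beta\ge0$ with $\theta+\beta\le1$ such that $u\mapsto\theta u+\beta$ maps $[\hat q-e,\hat q+e]$ into $[L,U]$ and
$$\mathrm{cost}(\theta,\beta)\le|\hat q-q|+\kappa(\sigma)e.$$
The factor $\kappa(\sigma)$ can be replaced by $1$ if $2e\le U-L$, and by $0$ if $[q-e,q+e]\subseteq[L,U]$.

*Proof.* Write $v_\pm=\hat q\pm e$. For $\theta\in[0,1]$, the admissible values of $\beta$ form the interval
$$J(\theta)=\big[\max\{0,L-\theta v_-\},\ \min\{1-\theta,U-\theta v_+\}\big].$$
This is nonempty at $\theta=0$. Take the largest $\theta$ for which it is nonempty, and take $\beta\in J(\theta)$.

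If $\theta=1$, then $\beta=0$ and the cost is zero. Otherwise, maximality and continuity force the endpoints of $J(\theta)$ to coincide. Since $1-\theta>0$, there are three cases.

**(Case A) $\beta=0=U-\theta v_+$.** The cost is $(1-\theta)\hat q\le(1-\theta)v_+=v_+-U$.

**(Case B) $\beta=L-\theta v_-=1-\theta$.** The cost is $(1-\theta)(1-\hat q)\le(1-\theta)(1-v_-)=L-v_-$.

In both cases the cost is at most $|\hat q-q|+e$. It is at most $|\hat q-q|$ if $[q-e,q+e]\subseteq[L,U]$.

**(Case C) $\beta=L-\theta v_-=U-\theta v_+$.** Here $U-L=2e\theta<2e$, so this case cannot occur under either additional hypothesis. We have
$$\mathrm{cost}\le(1-\theta)\hat q+\beta=(1-2\theta)\hat q+L+\theta e\le|\hat q-q|+\big[(1-2\theta)q+L+\theta e\big].$$
The bracket is affine in $q$, so it is largest at $q=L$ or $q=U$. Substituting $U=2e\theta/(1-\sigma)$, its values at these two points are
$$e\,\frac{\theta(1+3\sigma-4\sigma\theta)}{1-\sigma}\qquad\text{and}\qquad e\,\frac{\theta(3+\sigma-4\theta)}{1-\sigma}.$$
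The maximum of the first over $\theta\in[0,1]$ is $\kappa(\sigma)e$, attained at $\theta=\min\{1,(1+3\sigma)/(8\sigma)\}$.

The second is at most $e(3+\sigma)^2/(16(1-\sigma))$. For $\sigma\le1/5$, this is less than $e$. For $\sigma>1/5$, it is at most $\kappa(\sigma)e$, because $(1+3\sigma)^2-\sigma(3+\sigma)^2=(1-\sigma)^3\ge0$. ∎

#### Step 2: A feasible classifier close to $f^\star$

Set
$$\xi=\frac{\nu}{\tau+\sigma},\qquad U=(1+\xi)q_{\max},\qquad L=\sigma U=(1-\xi)\tau q_{\max}.$$
Then $0<L\le1$, and $[(1-\xi)q_\ell^\star,(1+\xi)q_\ell^\star]\subseteq[L,U]$ for every $\ell$. In this step, $\hat a_\ell$ and $\hat b_\ell$ refer to $f^\star$.

If $\hat b_\ell=0$, take $\theta_\ell=0$ and $\beta_\ell=q_\ell^\star$. This meets the constraint and does not affect the empirical error.

Otherwise, apply Lemma 5.3 with $\hat q=\hat a_\ell/\hat b_\ell$, $q=q_\ell^\star$, and $e=t/\hat b_\ell$. Since $I_\ell(f^\star)\subseteq[\hat q-e,\hat q+e]$, the resulting $(\theta_\ell,\beta_\ell)$ meets the constraint. By (2), $\hat b_\ell q_\ell^\star\ge a_\ell^\star-t$. This has two consequences.

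- If $\nu a_\ell^\star\ge2\tau t$, then $\hat b_\ell q_\ell^\star\ge t(2\tau-\nu)/\nu=t/\xi$. So $e\le\xi q_\ell^\star$, and $[q-e,q+e]\subseteq[L,U]$.
- If $(1-\sigma)a_\ell^\star\ge3t$, then $\hat b_\ell(U-L)\ge(1-\sigma)(a_\ell^\star-t)\ge2t$. So $2e\le U-L$.

In every case, therefore,
$$\hat b_\ell\cdot\mathrm{cost}(\theta_\ell,\beta_\ell)\le|\hat a_\ell-q_\ell^\star\hat b_\ell|+c_\ell t.$$
Let $h^\circ(x,z)=\theta_zf^\star(x,z)+\beta_z$. Summing over groups and using (3),
$$\mathrm{Err}_{\widehat D}(h^\circ)-\mathrm{Err}_{\widehat D}(f^\star)\le\mathbb E_{\widehat D}|h^\circ-f^\star|\le2t+t\sum_\ell c_\ell.$$

#### Step 3: Conclusion

Every solution $h$ has $\mathrm{Err}_{\widehat D}(h)\le\mathrm{Err}_{\widehat D}(h^\circ)+\Delta$. Applying (1) to $h$ and $f^\star$ bounds its excess error by $4t+t\sum_\ell c_\ell$. Its fairness follows from Lemma 5.2. ∎

### 5.4 Proof of Theorem 4.5

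All our lower bounds use the following form of the induced-distribution argument [KL93, CMV21].

**Lemma 5.4.** Let $\mathcal M,\mathcal D_1,\dots,\mathcal D_K$ be finitely supported distributions with the same marginal on $(X,Y)$. Suppose each $\mathcal D_k$ satisfies Assumption 1 and $\mathrm{TV}(\mathcal D_k,\mathcal M)<\eta$. Then any $(\varepsilon,\nu)$-learner has a possible output that meets both guarantees for all the $\mathcal D_k$ simultaneously.

*Proof.* For each $(x,y)$, maximally couple the conditional laws of $Z$ under $\mathcal D_k$ and $\mathcal M$. This converts a sample from $\mathcal D_k$ into one from $\mathcal M$. It changes only $Z$, and does so with probability $\mathrm{TV}(\mathcal D_k,\mathcal M)$.

The adversary applies this conversion independently to all samples, unless doing so would exceed its budget. That exception has probability $o(1)$ as $N\to\infty$. So on independent samples from $\mathcal M$, the learner fails the guarantees for $\mathcal D_k$ with probability at most $\delta+o(1)$. Take $\delta<1/K$ and apply a union bound. ∎

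*Proof of Theorem 4.5.* Fix $0<s<\min\{2\eta,\lambda\}$ and let $Y=X$. Under $\mathcal P$, the groups have masses $\pi_1=1/(1+\tau)$ and $\pi_2=\tau/(1+\tau)$, and each contains mass $\lambda$ with $X=1$. Obtain $\mathcal Q$ by moving mass $s$ with $X=1$ from group 1 to group 2. Both distributions are at distance $s/2<\eta$ from their average.

Under $\mathcal P$, the classifier $f_0$ has zero error and $q_1/q_2=\tau$. So it is optimal, and Assumption 1 holds. Passing to $\mathcal Q$ strictly decreases $q_1(f_0)$ and increases $q_2(f_0)$. Hence $f^\star=f_1$ under $\mathcal Q$, and Assumption 1 holds again.

Under $\mathcal P$, $f_1$ has error $1-2\lambda$. Every deterministic classifier other than $f_0$ has error at least $\lambda$, since all four pairs $(x,z)$ have at least that mass. The output given by Lemma 5.4 must therefore be $f_0$. Using $\pi_1-s\ge3/8$,
$$\tau-\nu\le\Omega_{\mathcal Q}(f_0)=\frac{\lambda-s}{\lambda+s}\Big(\tau+\frac{(1+\tau)s}{\pi_1-s}\Big)\le\frac{\lambda-s}{\lambda+s}(\tau+6s).$$
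Let $s\to\min\{2\eta,\lambda\}$. ∎

### 5.5 Proof of Theorem 4.6

Write $T=\{x_{i,\varsigma}:i\in[n],\varsigma\in\{\pm1\}\}$. Let $\omega=1$ if $p=2$, and $\omega=1/2$ otherwise. For $\gamma\in[-1,1]^n$, define $\mathcal D_\gamma$ as follows.

- Each pair $(x_{i,\varsigma},z)$ with $z\in\{1,2\}$ has mass $\omega/(4n)$, and $\mathbb E[2Y-1\mid x_{i,\varsigma},z]=\gamma_i\varsigma(-1)^z$.
- Any groups $z\ge3$ share the remaining mass equally. In each, $(X,Y)$ is uniform on $\{(x_{1,+1},1),(x_{1,-1},0)\}$.

The marginal on $(X,Y)$ does not depend on $\gamma$, and $\mathrm{TV}(\mathcal D_\gamma,\mathcal D_{\gamma'})=\frac\omega{2n}\|\gamma-\gamma'\|_1$.

If no $\gamma_i$ is zero, the Bayes classifier is unique on the support and accepts exactly half of each group. It is realized in $\mathcal F$, so it is $f^\star$, and $a_\ell^\star\ge1/(4p)$.

For a randomized $h$, let $u_i$ be the average of $(2h(x_{i,\varsigma},z)-1)\varsigma(-1)^z$ over $\varsigma\in\{\pm1\}$ and $z\in\{1,2\}$. Groups 1 and 2 contribute $\frac\omega2-\frac\omega{2n}\langle\gamma,u\rangle$ to its error. Its excess error is thus at least
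$$\frac\omega{2n}\big(\|\gamma\|_1-\langle\gamma,u\rangle\big).$$

Fix $0<s<\eta$. For $j\in[n]$, let $\gamma^{(j)}=(2s/\omega)(\mathbf 1-n\mathbf e_j)$, which lies in $[-1,1]^n$. Each $\mathcal D_{\gamma^{(j)}}$ is at distance $s$ from $\mathcal D_{(2s/\omega)\mathbf 1}$, so Lemma 5.4 applies.

We have $\sum_j\gamma^{(j)}=0$ and $\|\gamma^{(j)}\|_1=4s(n-1)/\omega$. Hence the excess error of any $h$, averaged over $j$, is at least $2s(1-1/n)$. Let $s\to\eta$. ∎

### 5.6 Proof of Theorem 4.7

In each part, $Y=X$. We construct a distribution $\mathcal M$ with $\Omega_{\mathcal M}(f_0)\ge\tau$, together with finitely many perturbations of it. In all of them $f_1$ is fair, so $f^\star$ exists, and $a_\ell^\star\ge\Pr[X=1,Z=\ell]$. Applying Lemma 5.4 to $\mathcal M$ and its perturbations gives an $h$ with $\mathrm{Err}_{\mathcal M}(h)\le\varepsilon$ and fairness value at least $\sigma$ in all of them.

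For parts (a) and (b), each group $\ell\ge2$ has mass $\pi$. Group 1 has the remaining mass $\pi_1\ge1/2$, and $\Pr[X=1\mid Z=1]=1/2$. The distribution $\mathcal M_\ell^+$ moves mass $s$ with $X=1$ from group 1 to group $\ell$, and mass $s$ with $X=0$ in the opposite direction. The distribution $\mathcal M_\ell^-$ reverses both moves. These perturbations preserve group masses and are at distance $2s$ from $\mathcal M$.

**Part (a).** Let $X$ be uniform in every group, and set
$$\pi=\min\Big\{\frac1{2(p-1)},\frac\eta{3(1-\sigma)}\Big\},\qquad s=\frac23(1-\sigma^2)\pi.$$
Then $2s\le8\eta/9$ and $s\le7\pi/24$. Every group retains mass at least $\pi/5\ge\lambda$ with $X=1$, so Assumption 1 holds.

Put $\theta_\ell=h(1,\ell)-h(0,\ell)$. The error of $h$ conditioned on group $\ell$ under $\mathcal M$ is $(1-\theta_\ell)/2$. If $\theta_1<0$, then $\varepsilon\ge1/4$.

Otherwise, fix $\ell\ge2$ and let $q^\pm$ denote the rates of $h$ under $\mathcal M_\ell^\pm$. Since $\theta_1\ge0$, we have $q_1^-\ge q_1^+$. Fairness then gives
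$$q_\ell^-\ge\sigma q_1^-\ge\sigma q_1^+\ge\sigma^2q_\ell^+.$$
Thus $2s\theta_\ell/\pi=q_\ell^+-q_\ell^-\le1-\sigma^2$, so $\theta_\ell\le3/4$. Summing over $\ell\ge2$ gives $\varepsilon\ge(p-1)\pi/8$, as claimed.

**Part (b).** Set $\pi=4\lambda$, $s=\eta/3$, and $\Pr[X=1\mid Z=\ell]=\tau/2$ for $\ell\ge2$. Use only the perturbations $\mathcal M_\ell^-$. Assumption 1 holds because $2\tau\lambda-\eta/3\ge\lambda$.

Let $E_\ell$ be the contribution of group $\ell$ to $\mathrm{Err}_{\mathcal M}(h)$. Passing to $\mathcal M_\ell^-$ at most doubles the mass of $(X,Z)=(0,\ell)$. Therefore, under $\mathcal M_\ell^-$,
$$\pi q_\ell(h)\le\frac{\tau\pi}2-s+2E_\ell,\qquad q_1(h)\ge\frac{h(1,1)}2\ge\frac12-2E_1.$$
The inequality $q_\ell(h)\ge\sigma q_1(h)$ now implies
$$2E_\ell+2\pi E_1\ge s-\frac{\nu\pi}2\ge\frac\eta6.$$
Summing over $\ell\ge2$ and using $(p-1)\pi\le1$ gives $2\varepsilon\ge(p-1)\eta/6$.

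**Part (c).** We may assume $\varepsilon\le p\kappa(\tau)\eta$. Set
$$s=(1-\eta)\eta,\qquad U=\sqrt\eta,\qquad\theta_0=\frac{1+3\tau}{8\tau},\qquad w=\frac{2\theta_0s}{1-\tau}.$$
Note that $\tau w>s$. Each group $\ell\ge3$ has mass $w/U=O(\sqrt\eta)$, of which $\tau w$ has $X=1$. Groups 1 and 2 share the remaining mass equally, and their conditional probabilities of $X=1$ are $U$ and $\tau U$. For each $\ell\ge3$, use the two perturbations that move mass $s$ with $X=1$ between groups 1 and $\ell$.

Since $\mathrm{Err}_{\mathcal M}(h)=O(\eta)$, all these distributions have $q_1(h)=U+O(\eta)$ and $q_2(h)=\tau U+O(\eta)$. Fairness therefore forces
$$\tau U-O(\eta)\le q_\ell(h)\le U+O(\eta).$$
Let $\alpha=h(1,\ell)$ and $B=h(0,\ell)\Pr_{\mathcal M}[X=0,Z=\ell]$. Multiplying by the perturbed group masses $w/U\mp s$ gives
$$\alpha(\tau w-s)+B\ge\tau w-o(\eta),\qquad\alpha(\tau w+s)+B\le w+o(\eta).$$
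Subtracting these inequalities yields $\alpha\le\theta_0+o(1)$. By the first inequality, group $\ell$ contributes error
$$\begin{aligned}(1-\alpha)\tau w+B&\ge2\tau w-\alpha(2\tau w-s)-o(\eta)\\&\ge2\tau w(1-\theta_0)+\theta_0s-o(\eta)=\kappa(\tau)s-o(\eta).\end{aligned}$$
Sum over the $p-2$ groups $\ell\ge3$. ∎

## 6 Extensions of Theoretical Results

### 6.1 True- and False-Positive Rates

For these metrics, Assumption 1 can be replaced by a bound on label frequencies within each group. This condition involves neither $f^\star$ nor the group sizes.

**Theorem 6.1.** Let $\sigma=\tau<1$, and let the metric be $\Pr[\text{prediction}=1\mid Y=y,Z=\ell]$. Suppose $\Pr[Y=y\mid Z=\ell]\ge\rho>0$ for all $\ell$, and put $R=4pt/(\rho(1-\tau))$. With the sample size of Theorem 4.4, with probability at least $1-\delta$, every solution $h$ of (P2) has $\Omega_{\mathcal D}(h)\ge\tau$. Its excess error is at most $2t+R$ if $y=1$, and at most $2t+2\sqrt R$ if $y=0$.

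*Proof.* Fairness follows from Lemma 5.2. The error bounds are trivial if $R>1$, so assume $R\le1$. By (1), it suffices to find a feasible $h^\circ$ with excess error at most $R$ or $2\sqrt R$, respectively.

Let $\zeta=0$ if $y=1$, and $\zeta=\sqrt R$ if $y=0$. Put $g=(1-\zeta)f^\star+\zeta$ and $U=(1-\zeta)q_{\max}+\zeta$. The rates of $g$ lie in $[\tau U,U]$. Let $m$ be the midpoint of this window and $w=(1-\tau)U/2$ its half-width. Define
$$e_\ell=\frac{2t}{b_\ell^\star},\qquad\mu_\ell=\min\Big\{1,\frac{e_\ell}w\Big\},\qquad h^\circ=(1-\mu_z)g+\mu_zm.$$
By (4), the image of $I_\ell(f^\star)$ under this post-processing lies within $(1-\mu_\ell)(w+e_\ell)\le w$ of $m$. So $h^\circ$ is feasible. Moreover, $\sum_\ell\Pr[Z=\ell]\mu_\ell\le R/U$.

If $y=0$, then $U\ge\zeta$, and the excess error is at most $\zeta+R/U\le2\sqrt R$.

If $y=1$, the conditional error in group $\ell$ rises by at most $\mu_\ell q_\ell^\star\le\mu_\ell U$ given $Y=1$. It rises by at most $\mu_\ell m\le\mu_\ell U$ given $Y=0$. The total increase is at most $R$. ∎

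### 6.2 Deterministic Classifiers without Heavy Points

A randomized classifier can be rounded when no feature value carries much mass [CGN19, Bla26]. Adding a small margin first preserves the fairness guarantee exactly.

**Corollary 6.2.** Suppose the learner knows a countable partition of $\mathcal X$ in which every cell has probability at most $\alpha$ conditioned on each group. Let $\gamma=\sqrt{\alpha\ln(4p/\delta)/2}$. Then the output of Theorem 4.4 can be made deterministic, though not necessarily in $\mathcal F$, with the same fairness guarantee. The error increases by at most $3\gamma/(1-\sigma)$ and the failure probability by at most $\delta$.

*Proof.* Let $\zeta=2\gamma/(1-\sigma)$. If $\zeta>1$, output the constant $1$. Otherwise, $h'=(1-\zeta)h+\zeta$ satisfies
$$\min_\ell q_\ell(h')-\sigma\max_\ell q_\ell(h')\ge2\gamma.$$
Draw an independent uniform threshold in $[0,1]$ for each cell and group. Predict $1$ when $h'(x,z)$ exceeds the corresponding threshold.

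Each rate, and the error, is then a sum of independent variables whose squared ranges sum to at most $\alpha$. By Hoeffding's inequality, all $p+1$ quantities stay within $\gamma$ of their values for $h'$ with probability at least $1-\delta$. The displayed difference remains positive, and the error rises by at most $\zeta+\gamma$. ∎

### 6.3 False-Discovery Rate

Theorem 4.4 cannot be extended to all linear-fractional metrics.

**Proposition 6.3.** Let the metric be false-discovery rate, with $p=2$, $\tau<1$, and $0<\lambda\le\tau/8$. Let $\mathcal F$ contain all deterministic classifiers on $\{x_1,x_2\}\times[2]$. For every $\varepsilon$, any $(\varepsilon,\nu)$-learner with randomized outputs has
$$\nu\ge\tfrac12\tau(1-\tau)\min\{\eta/\lambda,1\}.$$

*Proof.* Fix $0<s<\min\{\eta,\lambda\}$. Under $\mathcal M$, each $x_i$ in group 2 has mass $\lambda-s$ with $Y=0$ and mass $\lambda(1-\tau)/\tau$ with $Y=1$. Group 1 splits the remaining mass equally between $x_1$ and $x_2$, always with $Y=0$. So $q_1=1$ whenever it is defined.

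Let $\mathcal D_i$ move mass $s$ of $(x_i,Y=0)$ from group 1 to group 2. Under $\mathcal D_i$, the deterministic classifiers with fairness at least $\tau$ are those that accept some point in group 1 and exactly $x_i$ in group 2. All of them satisfy Assumption 1.

Take $h$ from Lemma 5.4. If it always rejects some group, its fairness value is $0$. Otherwise, choose $j$ such that
$$w:=\frac{h(x_j,2)}{h(x_1,2)+h(x_2,2)}\ge\frac12.$$
Under $\mathcal D_{3-j}$,
$$\nu\ge\tau-\frac{\lambda-sw}{\lambda/\tau-sw}=\frac{(1-\tau)sw}{\lambda/\tau-sw}\ge\frac{\tau(1-\tau)s}{2\lambda}.$$
Let $s\to\min\{\eta,\lambda\}$. ∎

## 7 Limitations and Conclusion

For learners that must output a member of $\mathcal F$, we have determined the asymptotically optimal error and fairness bounds in the $\eta$-Hamming model, as well as the largest tolerable perturbation rate. For statistical rate, randomization permits exact fairness without any assumption on group sizes, at an accuracy cost of optimal order.

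Our results concern sample complexity and achievable guarantees. We do not claim that (P1) or (P2) can be solved efficiently for every class, and we report no experiments. The randomized classifiers use the protected attribute at prediction time. They may also be inaccurate within a very small group even though their overall error is low.

The lower bounds in Theorems 4.6 and 4.7 require failure probability below $1/n$ and $1/(2p)$, respectively. We have not determined the best additive constant in Theorem 4.4, or whether the bounds of Theorem 6.1 are tight.
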